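# On the Best Weak Lipschitz Order of Terminating Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.**

The variance of finite differences with common random numbers is governed by the weak Lipschitz order $\tau$ of the sample path. This order depends on how the system is simulated, and we ask for its smallest value over all exact simulation models. We consider terminating generalized semi-Markov systems with finitely many states. The hazard rate of event $e$ at clock age $a$ is comparable to $\min(a,1)^{\alpha_e-1}$, $\alpha_e\ge1$, and has a bounded logarithmic derivative in the controls. The transition graph and the exponents $\alpha_e$ determine a number $\mu\ge1$, called the width.

We construct one model, continuous in all controls, whose mean square oscillation over a ball of radius $\delta$ is at most of order $\delta$ for $\mu<2$, $\delta\sqrt{\ln(1/\delta)}$ for $\mu=2$, and $\delta^{1/2+1/\mu}$ for $\mu>2$. All other moments are treated as well. Under a sensitivity condition no coupling does better, so the infimum of the mean square orders is $\max(0,1/2-1/\mu)$. The condition holds for some initial state and almost all controls if each transition has its own rate multiplier. It also holds in the manufacturing example of Ermoliev and Gaivoronski with gamma times of shape at least one, where $\mu$ is the shape of the maintenance time.

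**KEYWORDS:** Discrete event systems, generalized semi-Markov processes, common random numbers, finite differences, weak Lipschitz property, coupling.

## 1. DISCONTINUITY OF SYSTEMS AND OF THEIR MODELS: INFORMAL DISCUSSION.

A simulation model turns controls $x$ and random numbers $\omega$ into a path $U(x,\omega)$, and hence into an observation $f(x,\omega)=\varphi(U(x,\omega))$ of a performance criterion. When events compete, a small change of $x$ can reverse their order and make the path jump. Ermoliev and Gaivoronski [7] measured this effect by a *weak Lipschitz property of order $\tau$*: difference quotients at scale $\delta$ have size $\delta^{-\tau}$. They used it to estimate the variance of their smoothed finite differences by $\delta^{-2\tau}$.

The definition in [7] takes the first moment of the quotient, whereas a variance estimate needs the second. The distinction matters. For $\omega$ uniform on $[0,1]$, the function $1\{\omega\le x\}$ has order $0$ in the first sense and $1/2$ in the second. We shall treat all moments and use the word "order" for the mean square order.

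A system prescribes the distribution of $U(x,\cdot)$ for each $x$ separately. The joint behavior for different $x$ is chosen by whoever builds the model. This raises the question of the present paper: *what is the smallest order that a given system permits?*

Two orders are familiar from the theory of common random numbers [10,13]. Lipschitz sample paths give $\tau=0$, and jumps of fixed size with probability proportional to $\delta$ give $\tau=1/2$. The closest earlier work is that of Glasserman. His commuting condition makes the usual construction of a generalized semi-Markov process continuous [8], and in [9] he devised a special construction for Markov chains that satisfy a structural condition. These conditions are sufficient ones. When they fail, one usually corrects the estimator [11,16] or uses a general coupling. The couplings for reaction networks in [1], and recently in [2], have differences with variance $O(\delta)$, which corresponds to $\tau=1/2$. Continuous representations of families of measures were studied in [3,12], for measures on compact spaces and manifolds.

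For the systems considered here the order $1/2$ can always be improved, and every number in $[0,1/2)$ is the best order of some system. The mechanism is as follows. A path can change its sequence of states continuously only by passing through a burst of nearly simultaneous events. Suppose that the unavoidable bursts have duration below $r$ with probability about $r^\mu$. A change $\delta$ of the controls must carry probability about $\delta$ across this bottleneck. That mass does not fit within a distance smaller than $r=\delta^{1/\mu}$, so its mean square displacement is at least about $\delta r^2$. The effect of such thin regions on transport along a line is well known; see [4]. Our task is to identify $\mu$ and to attain the bound on the infinite-dimensional path space, for all values of the controls at once.

Section 2 defines the systems and the width $\mu$. Section 3 presents the model, and Section 4 gives the lower bounds. The proofs are in Appendix A, and the example from [7] is solved in Appendix B.

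## 2. THE SYSTEM AND ITS WIDTH

Let $Z$ be a finite set of states with a terminal state $\dagger$. Each $z\ne\dagger$ has a nonempty finite set $E(z)$ of active events. Different events of $E(z)$ lead to different states, all distinct from $z$. A *walk* is a sequence of states joined by transitions, and it determines its sequence of events. A single state counts as a walk. A *route* is a walk that ends at $\dagger$.

Each active event has a clock. The clock starts from age zero at time $0$, when the event becomes active, and when the event has just occurred and is active in the new state. It is discarded when the event becomes inactive, and otherwise it keeps running. In state $z$, an event $e$ whose clock has age $a$ occurs with intensity $\lambda_{ze}(x,a)$.

Positive finite constants are denoted by $c,C$ and may change from line to line. The following conditions are assumed throughout.

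1. Every state has a route, and some state has at least two. The control set $X\subset\mathbb R^n$ is convex and compact, with nonempty interior.

2. There are numbers $\alpha_e\ge1$ such that
$$c\min(a,1)^{\alpha_e-1}\le\lambda_{ze}(x,a)\le C\min(a,1)^{\alpha_e-1},\qquad x\in X,\ a>0. \tag{1}$$

3. The intensities are measurable in $a$, continuously differentiable in $x$, and $\|\nabla_x\ln\lambda_{ze}(x,a)\|\le C$.

Exponential, Erlang and gamma times with controlled rates and shapes at least one are covered (Appendix B).

Fix an initial state $z_0\neq\dagger$. A path is a right-continuous step function of time which eventually stays at $\dagger$. Let $P_x$ be its distribution. The distance between two paths is the time during which they disagree:
$$D(U,U')=\operatorname{mes}\{t\ge0:\ U(t)\ne U'(t)\}. \tag{2}$$
A criterion $\varphi$ is *1-Lipschitz* if $|\varphi(U)-\varphi(U')|\le D(U,U')$. Examples are the termination time and any accumulated cost whose rate lies in $[0,1]$ and vanishes at $\dagger$.

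A *simulation model* is a measurable map $U(x,\omega)$, on any probability space, such that $U(x,\cdot)$ has distribution $P_x$ for every $x\in X$. Its oscillation is
$$\Delta(x,\delta)=\sup\{D(U(x,\omega),U(y,\omega)):\ y\in X,\ \|y-x\|\le\delta\}.$$
The model has *order $\tau$ at $x$* if $\|\Delta(x,\delta)\|_2=O(\delta^{1-\tau})$ as $\delta\to0$. Here $\|\cdot\|_p$ is the $L^p$ norm in $\omega$.

Consider a walk $u=y_0y_1\dots y_m$ with events $e_1,\dots,e_m$. Call $e_i$ *inherited* if it is active in all of $y_0,\dots,y_{i-1}$ and differs from $e_1,\dots,e_{i-1}$. Otherwise its clock was started during the walk. The *weight* of $u$ is
$$\operatorname{wt}(u)=\sum_{i=2}^m\beta_i,\qquad \beta_i=\begin{cases}1&\text{if } e_i \text{ is inherited,}\\ \alpha_{e_i}&\text{otherwise.}\end{cases} \tag{3}$$
The sum has one term for each interior state $y_1,\dots,y_{m-1}$, and it is zero for $m\le1$.

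A *move* replaces a segment $u$ of a route by another walk $u'$ with the same first and last states. Its weight is $\max(\operatorname{wt}(u),\operatorname{wt}(u'))$.

**Definition.** The *width* $\mu$ is the least number such that, for every state $z$, any two routes from $z$ are joined by a finite chain of moves of weight at most $\mu$.

Deleting simple cycles and exchanging simple routes requires only finitely many kinds of moves. Moreover, only finitely many walks have weight below a given bound. Hence the least number exists, and $\mu\ge1$ by condition 1. When all $\alpha_e=1$, the moves are the relations used for the fundamental groupoids of digraphs in [5].

For $p\ge1$ and $0<\delta\le1/2$ put
$$\psi_p(\delta)=\begin{cases}\delta&\text{if } p(\mu-1)<\mu,\\ \delta\,(\ln(1/\delta))^{1/p}&\text{if } p(\mu-1)=\mu,\\ \delta^{1/p+1/\mu}&\text{if } p(\mu-1)>\mu.\end{cases} \tag{4}$$

## 3. A MODEL WITH SMALL OSCILLATION

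Let $\mathcal U$ be the set of paths that follow a route from $z_0$ with positive sojourn times. Let $\Lambda$ be Lebesgue measure in the sojourn times on each route. The construction uses two objects, supplied by Lemmas 2 and 3.

The first is a family of random curves $\gamma_W(t)$, $0\le t\le\ell_W$, one for each $W\in\mathcal U$. All of them start at the same random path $U_0$, and $\gamma_W$ ends at $W$. They do not depend on $x$.

The second is a small number $\varepsilon>0$ together with probability densities $q_x$ with respect to $\Lambda$. These are slight corrections of the densities of $P_x$.

**Algorithm 1.**

1. Draw the random numbers $\eta$ that define the curves. Independently, draw a Poisson process of points $(W_i,T_i)$ on $\mathcal U\times(0,\infty)$ with intensity $\Lambda(dW)\,dT$. These data form $\omega$.

2. Give each point the score $S_i(x)=T_i/q_x(W_i)$. Let $W(x)$ be the path with the lowest score. Let $G(x)$ be the gap between the two lowest scores.

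3. Define
$$\kappa(g)=\frac{1-e^{-g}}{\varepsilon-(1-e^{-g})}\quad\text{if } 1-e^{-g}<\varepsilon,\qquad \kappa(g)=\infty\quad\text{otherwise},$$
and return
$$U(x,\omega)=\gamma_{W(x)}\big(\min(\kappa(G(x)),\ell_{W(x)})\big). \tag{5}$$

Step 2 is the Poisson race of [14,15]. Taken alone, it jumps whenever the winner changes. Step 3 uses the gap to draw the path back to $U_0$ before this happens, and the correction in $q_x$ compensates exactly for the retreat. Bounding the load carried by the curves is a continuous version of the method of canonical paths [6].

**Theorem 1.** Under conditions 1–3, for every initial state, (5) is a simulation model. With probability one it is continuous in $x$ on all of $X$. For every $p\ge1$ there are $C$ and $\delta_0>0$ such that
$$\|\Delta(x,\delta)\|_p\le C\psi_p(\delta),\qquad x\in X,\ 0<\delta\le\delta_0. \tag{6}$$

The proof is in Appendix A.

**Comments.**

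1. One model serves all $x$, all $p$ and all Lipschitz criteria. At exceptional values of $x$ some sojourns vanish, so that several events coincide. For each fixed $x$ this has probability zero.

2. The supremum in (6) is inside the expectation. Thus, for a 1-Lipschitz criterion and $x$ interior to $X$, the smoothed finite difference estimator of [7, formula (18)] has second moment $O(\delta^{-2}\psi_2(\delta)^2)$. This is $O(1)$ for $\mu<2$, $O(\ln(1/\delta))$ for $\mu=2$, and $O(\delta^{2/\mu-1})$ for $\mu>2$.

3. Suppose that $\mu>2$ and that the expected criterion has bounded third derivatives. Balancing this variance against the squared bias $O(\delta^4)$ of central differences gives mean square error $O(m^{-4\mu/(5\mu-2)})$ from $m$ runs. Order $1/2$ gives $O(m^{-4/5})$.

4. Theorem 1 is an existence result. The density $q_x$ is given by a series of integral operators, and we make no claim about the cost of computing (5).

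## 4. LOWER BOUNDS FOR ALL MODELS

Call a move *light* if its weight is strictly less than $\mu$. Chains of light moves divide the routes from $z_0$ into classes. A direction $v\in\mathbb R^n$ is *sensitive* at an interior point $x\in X$ if some union $A$ of classes satisfies
$$\partial_vP_x(A)\ne0. \tag{7}$$
Here $A$ also denotes the set of paths with route in $A$. The derivative exists by Lemma 1.

**Theorem 2.** Assume conditions 1–3, and let $v$ be sensitive at $x$. For every $p\ge1$ there are $c,\delta_0>0$ with the following property. If $0<\delta\le\delta_0$, and $U,U'$ have any joint distribution with marginals $P_x$ and $P_{x+\delta v}$, then
$$\|D(U,U')\|_p\ge c\,\psi_p(\delta). \tag{8}$$
If $\mu>2$, then for each small $\delta$ there is a 1-Lipschitz criterion $\varphi$ such that every such joint distribution gives
$$\operatorname{Var}\frac{\varphi(U')-\varphi(U)}{\delta}\ge c\,\delta^{2/\mu-1}. \tag{9}$$

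Sensitivity is the typical case when the transitions are controlled separately.

**Theorem 3.** Assume conditions 1–3 with $\lambda_{ze}(x,a)=x_{ze}h_{ze}(a)$, where the $x_{ze}>0$ are the coordinates of $x$. Some initial state has at least two classes of routes. For any such initial state and almost every $x$ in the interior of $X$, all directions outside a hyperplane are sensitive.

Both proofs are in Appendix A.

**Comments.**

1. Wherever a sensitive direction exists, Theorems 1 and 2 determine the best oscillation up to a constant factor. In particular, the infimum of the orders of all models at that point is
$$\tau^*=\max\Big(0,\ \frac12-\frac1\mu\Big).$$
It is attained unless $\mu=2$. Apart from constants, it depends on the clock distributions only through their exponents at zero.

2. The lower bound applies even to couplings designed for a single pair of control values. Requiring one continuous model for all of $X$ therefore costs at most a constant factor.

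3. Without (7) we obtain only the upper bound. The results also concern the whole path, and an individual criterion may admit a better order.

## APPENDIX A. PROOFS OF THEOREMS 1–3.

For a path with $k$ events and termination time $t_k$, put $N(U)=k+t_k$. Let $a_e(t)$ be the age of clock $e$ at time $t$, and let $a_j$ be the age of the clock of $e_j$ when that event occurs. The density of $P_x$ with respect to $\Lambda$ is
$$p_x(U)=\prod_{j=1}^k\lambda_{z_{j-1}e_j}(x,a_j)\ \exp\Big(-\int_0^{t_k}\sum_{e\in E(U(t))}\lambda_{U(t)e}(x,a_e(t))\,dt\Big). \tag{A.1}$$
The conditional density of the remaining path, given its history, has the same form.

**Lemma 1.** Given any history, the remaining number of events plus the remaining time has an exponential moment, bounded uniformly in the history and in $x$. Moreover, $\|\nabla_x\ln p_x\|\le CN$. For bounded measurable $g$, the function $\mathbb E_xg$ is continuously differentiable in the interior of $X$, with gradient $\mathbb E_x[g\nabla_x\ln p_x]$.

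*Proof.* All intensities are bounded above. After one unit of time in a state, all its active intensities are also bounded below. Hence each residual sojourn has a conditional tail $Ce^{-ct}$. Also, from any history the system follows a shortest route to $\dagger$ with probability at least $c$. The number of events therefore has a geometric tail. Chernoff's bound for the sum of the first $\lfloor c't\rfloor$ sojourns, with $c'$ small, gives an exponential tail for the time.

The gradient bound follows from (A.1) and conditions 2–3. It implies $p_y\le e^{C\|y-x\|N}p_x$, which justifies differentiation under the integral and gives continuity of the gradient. ∎

**Lemma 2.** There are continuous random curves $\gamma_W:[0,\ell_W]\to\{\text{paths}\}$, measurable functions of $W$ and of one random sequence $\eta$, with the following properties.

(i) $\gamma_W(t)=U_0$ for $t\le1$, where $U_0$ depends only on $\eta$, and $\gamma_W(\ell_W)=W$. Both $\ell_W$ and $\sup_tD(\gamma_W(t),U_0)$ are at most $CN(W)$.

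(ii) There are at most $CN(W)$ times $\theta_j\in[0,\ell_W]$ outside which $\gamma_W(t)\in\mathcal U$. The curve is absolutely continuous in the metric $D$, with speed at most
$$C\Big(1+\sum_j|t-\theta_j|^{1/\mu-1}\Big).$$

(iii) For $i=0,1$, all $x\in X$ and all measurable $B\subset\mathcal U$,
$$\int N(W)^i\ \mathbb E_\eta\!\int_0^{\ell_W}1\{\gamma_W(t)\in B\}\,dt\ P_x(dW)\le C\int_BN^i\,dP_x. \tag{A.2}$$

*Proof.*

1\. *Construction.* Choose a shortest route $\nu(z)$ from each state. For each transition $z\to y$, choose a chain of moves of weight at most $\mu$ leading from $\nu(z)$ to $z\nu(y)$. All routes in these finitely many chains have at most $K$ events, for some $K$. Call a vector *standard* if its coordinates are independent and uniform on $[1,2]$. The sequence $\eta$ supplies all the standard vectors below.

Let $U_0$ have route $\nu(z_0)$ and standard sojourns. The curve first rests there for unit time.

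Let $W$ have route $z_0\dots z_k$ and sojourns $s_0,\dots,s_{k-1}$. The curve passes through stages $j=0,\dots,k-1$. During stage $j$ it agrees with $W$ up to the entry into $z_j$. We call this part the *history* and the rest the *tail*. At the start of the stage, the tail has route $\nu(z_j)$ and standard sojourns.

We follow the chain for $z_j\to z_{j+1}$. For a move that replaces $u$ by $u'$, draw fresh standard sojourn vectors for the two routes, using the same coordinates outside the interiors of $u$ and $u'$. There is one exception. If one of $u,u'$ is a single state, its sojourn is taken to be the sum of the two end sojourns of the other walk. Now perform three steps, each of unit duration:

(a) interpolate linearly from the current sojourn vector to the fresh vector of the old route;

(b) multiply the interior sojourns of $u$ by $(1-t)^{1/\mu}$, $0\le t\le1$;

(c) on the new route, use its fresh vector with the interior sojourns of $u'$ multiplied by $t^{1/\mu}$, $0\le t\le1$.

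The end of (b) and the start of (c) are the same step function.

When the chain is completed, the tail has route $z_j\nu(z_{j+1})$. Interpolate once more, as in (a), to a fresh standard vector. Then perform a last step:

(d) move the first sojourn of the tail to $s_j$ at unit speed.

This produces the initial position of stage $j+1$. After the last stage it produces $W$.

Stage $j$ lasts at most $C+s_j$, and every path on the curve terminates by time $CN(W)$. This proves (i). Only the last $K$ sojourns ever move, so the speed in $D$ is at most $K$ times the sum of the speeds of these sojourns. Taking the junctions of (b) and (c) as the $\theta_j$ gives (ii).

2\. *Reduction of (iii).* Fix $j$ and condition on the history $h$. Write $f(\cdot\mid h)$ for the conditional density of the tail under $P_x$. We show that each step of stage $j$ has an expected occupation density, weighted by $N(W)^i$, of at most
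$$C\,N(U)^if(\text{tail of }U\mid h) \tag{A.3}$$
at the path $U$.

This is enough. Each stage has a bounded number of steps. A path with $k'$ events can be visited only in the stages $k'-K\le j<k'$. Multiplying (A.3) by the density of $h$ and summing over $j$ therefore gives (A.2).

3\. *Steps other than (d).* These depend on the future of $W$ only through $z_{j+1}$, which takes finitely many values. Lemma 1 gives $\mathbb E[N(W)\mid h]\le CN(U)$, so it remains to treat $i=0$. All tail sojourns are at most $4$, and thus the exponential factor in $f$ is bounded below.

During rests and interpolations all tail sojourns lie in $[1,4]$. Every event of the tail then has age at least one, so $f\ge c$. The occupation density is bounded. Indeed, a convex combination of two independent vectors with bounded densities has a bounded density, because one of the two coefficients is at least $1/2$. Steps (b) and (c) for a walk without interior states are rests.

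Consider (b) or (c) for a walk $u$ with $m\ge1$ interior states. Write the multiplier as $r$, so that the element of time is $\mu r^{\mu-1}dr$. For fixed $r$ the sojourn vector has density $r^{-m}$ on a set where the interior sojourns lie in $[r,2r]$. At a point whose smallest interior sojourn is $\rho$, only $r\in[\rho/2,\rho]$ contributes. The occupation density there is at most $C\rho^{\mu-m}$.

At the same point, an inherited event has age at least one, since its clock ran through the first sojourn of $u$. Any other event ending an interior sojourn has age at least $\rho$. All remaining events of the tail end sojourns of length at least one. By (1) and (3),
$$f\ge c\rho^{\operatorname{wt}(u)-m}.$$
Since $\operatorname{wt}(u)\le\mu$ and $\rho\le2$, (A.3) follows.

4\. *Step (d).* Fix $y=z_{j+1}$. Let $\Sigma(s)=P_x(s_j>s\mid h)$, and let $\lambda(s)$ be the intensity of the event leading to $y$ after a sojourn $s$. Consider a tail with route $z_j\nu(y)$, first sojourn $s$, and all other sojourns in $[1,2]$. Its conditional density is at least $c\lambda(s)\Sigma(s)$. The occupation density is at most the probability that the next state is $y$ and that step (d) passes through $s$. There are three cases.

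- For $s<1$, passage requires $s_j\le s$. The probability is at most $\int_0^s\lambda(t)\,dt\le C\lambda(s)$, because the power in (1) is nondecreasing. Also $\Sigma(s)\ge c$.
- For $1\le s\le2$, the probability is at most one, and $\lambda(s)\Sigma(s)\ge c$.
- For $s>2$, passage requires $s_j\ge s$. The probability is at most $\Sigma(s)\le C\lambda(s)\Sigma(s)$.

This proves (A.3) for $i=0$. In the first and third cases, condition on the event just used, and in the second condition only on $h$. By Lemma 1 the expectation of $N(W)$ is then at most $CN(U)$. This proves the case $i=1$. ∎

Let $G$ be exponential with mean one. Then $\kappa(G)$ has density $\varepsilon(1+t)^{-2}$ on $(0,\infty)$ and equals $\infty$ with probability $1-\varepsilon$.

**Lemma 3.** For sufficiently small $\varepsilon\le1/4$ there are probability densities $q_x$, $x\in X$, with the following properties.

(i) If $W\sim q_x\Lambda$, $\eta$ and $G$ are independent, then $\gamma_W(\min(\kappa(G),\ell_W))$ has distribution $P_x$.

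(ii) Outside a single $\Lambda$-null set, for all $x,y\in X$,
$$\tfrac12p_x\le q_x\le2p_x,\qquad |\ln q_x-\ln q_y|\le C_1N\|x-y\|. \tag{A.4}$$

*Proof.* Define a kernel and a function by
$$O(W,B)=\mathbb E_\eta\int_0^{\ell_W}\frac{1\{\gamma_W(t)\in B\}}{(1+t)^2}\,dt,\qquad b(W)=1-\varepsilon O(W,\mathcal U)\in[3/4,1].$$
Stopping the curve as in (i) transforms a distribution $Q$ into $bQ+\varepsilon QO$.

For a finite signed measure $\pi$, put $\mathcal A\pi=b^{-1}(\pi O)$. This operator is positive and has norm at most $4/3$ in total variation. By (A.2), there is $C_0$, independent of $x$ and $\varepsilon$, such that
$$\mathcal A(N^iP_x)\le C_0N^iP_x,\qquad i=0,1.$$
Take $\varepsilon\le\min(1/4,1/(8C_0))$ and set
$$Q_x=\sum_{m=0}^\infty(-\varepsilon\mathcal A)^m(b^{-1}P_x). \tag{A.5}$$
Then $bQ_x+\varepsilon Q_xO=P_x$. The first term of (A.5) lies between $P_x$ and $\frac43P_x$. The absolute values of the other terms sum to at most $\frac4{21}P_x$. Hence $\frac12P_x\le Q_x\le2P_x$. Stopping preserves total mass, so $Q_x$ is a probability measure. This proves (i).

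Put $x_t=x+t(y-x)$. Lemma 1 gives $|P_x-P_y|\le C\|x-y\|\int_0^1NP_{x_t}\,dt$. Since (A.5) is linear in $P_x$, the bound on $\mathcal A$ with $i=1$ yields
$$|q_x-q_y|\le CN\|x-y\|\int_0^1p_{x_t}\,dt\qquad\Lambda\text{-a.e.} \tag{A.6}$$
Discard one null set so that (A.6) and the first bound in (A.4) hold throughout a countable dense subset of $X$. Extend $q_x(W)$ to $X$ by continuity. The extension is still a density of $Q_x$, because $Q_x$ is continuous in total variation. Dividing (A.6) by $q_x$ and letting $y\to x$ bounds the local Lipschitz constant of $\ln q_x$ by $CN$. Convexity of $X$ gives (A.4). ∎

**Proof of Theorem 1.**

1\. *The distribution.* Fix $x$ and number the points by increasing score. Write $S_i=S_i(x)$ and $N_i=N(W_i)$. By the mapping theorem for Poisson processes, the $S_i$ form a Poisson process of rate one, with independent marks $W_i\sim Q_x$. In particular, $G=S_2-S_1$ is exponential and independent of $S_1$, of the marks and of $\eta$. Lemma 3 shows that $U(x,\omega)\sim P_x$.

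2\. *Perturbation of the race.* Put $\vartheta=C_1\delta_0$ and
$$M=\max_{i=1,2}S_ie^{\vartheta N_i},\qquad I=\{i:\ S_ie^{-\vartheta N_i}\le M\},\qquad H=(1+M)\max_{i\in I}N_ie^{2\vartheta N_i}.$$
Let $\|y-x\|\le\delta\le\delta_0$. By (A.4), the two lowest scores at $y$ have indices in $I$, and
$$|S_i(y)-S_i|\le C_1\delta H\quad(i\in I),\qquad |G(y)-G|\le2C_1\delta H. \tag{A.7}$$

Given the first two points, the others form a Poisson process on $(S_2,\infty)$. Consequently, for $a\ge0$,
$$\mathbb E\Big[\sum_{i\in I,\ i\ge3}N_i^ae^{2a\vartheta N_i}\,\Big|\,S_1,S_2,W_1,W_2\Big]\le M\int N^ae^{(2a+1)\vartheta N}dQ_x.$$
For small $\delta_0$, the case $a=0$ shows that $I$ is finite almost surely. Now take $a=2p$ and use $M\le(S_1+G)e^{\vartheta(N_1+N_2)}$. Integrating over $S_1$ and $W_2$ gives
$$\mathbb E[H^{2p}\mid G,W_1,\eta]\le C(1+G)^{2p+1}e^{c_p\vartheta N_1}, \tag{A.8}$$
where $c_p$ depends only on $p$. By Lemma 1 and (A.4), we can choose $\delta_0$ so small, uniformly in $x$, that all exponential moments used here and below are bounded.

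3\. *The winner changes.* Suppose that the winner at $y$ is $i\ne1$. By (A.7), both $G$ and $G(y)$ are at most $2C_1\delta H$. If this number is at most $\varepsilon/2$, both values of $\kappa$ are at most one. Then $U(x,\omega)=U(y,\omega)=U_0$. Otherwise $\delta H\ge c$, and Lemma 2(i) gives
$$D(U(x,\omega),U(y,\omega))\le C(N_1+N_i)\le C\delta H^2. \tag{A.9}$$
By (A.8), the $L^p$ norm of the right side is at most $C\delta\le C\psi_p(\delta)$.

4\. *The winner does not change.* Both paths then lie on the curve
$$g\mapsto\gamma_{W_1}(\min(\kappa(g),\ell_{W_1})).$$
It is constant once $\kappa(g)\ge\ell_{W_1}$, and in particular for $g\ge1$. Before that,
$$1\le\kappa'(g)=\varepsilon^{-1}e^{-g}(1+\kappa(g))^2\le CN_1^2.$$
Put $g_j=\kappa^{-1}(\theta_j)\in[0,1]$ and add the point $g_0=0$. By Lemma 2(ii), the speed of this curve is at most $CN_1^2\sum_j|g-g_j|^{1/\mu-1}$. The sum has at most $CN_1$ terms, and the $g_j$ depend only on $W_1$ and $\eta$.

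For every $h>0$,
$$\int_{G-h}^{G+h}|g-g_j|^{1/\mu-1}dg\le C\min\big(h^{1/\mu},\,h|G-g_j|^{1/\mu-1}\big).$$
Apply this with $h=2C_1\delta H$ and use $H\ge1$. We obtain, uniformly in $y$,
$$D(U(x,\omega),U(y,\omega))\le CN_1^2H\sum_j\min\big(\delta^{1/\mu},\,\delta|G-g_j|^{1/\mu-1}\big). \tag{A.10}$$
Raise this to the power $p$, apply (A.8), and integrate over $G$. Each term is bounded by means of
$$\int_0^\infty e^{-g}(1+g)^{2p+1}\min\big(\delta^{1/\mu},\delta|g-g_j|^{1/\mu-1}\big)^pdg\le C\Big(\delta^{1+p/\mu}+\delta^p\int_\delta^1u^{-p(1-1/\mu)}du\Big)\le C\psi_p(\delta)^p.$$
The remaining factor is a power of $N_1$ times $e^{c_p\vartheta N_1}$, which has bounded expectation. Together with (A.9), this proves (6).

5\. *Continuity.* Cover $X$ by finitely many relatively open balls of radius $\delta_0$. Almost surely, in each ball only finitely many points compete for the first two places, and their scores are continuous. Thus $G(\cdot)$ is continuous, and the winner is locally constant where $G>0$. Near a point where $G=0$, the output is $U_0$ whichever point wins. Hence (5) is continuous on $X$. ∎

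For the lower bounds, call a segment of a route *heavy* if its weight is at least $\mu$. For $U\in\mathcal U$, let $\sigma(U)$ be the minimum, over its heavy segments, of the largest interior sojourn of the segment. Put $\sigma(U)=\infty$ if there is no heavy segment.

**Lemma 4.**

(i) If $U,U'\in\mathcal U$ and $D(U,U')<\min(\sigma(U),\sigma(U'))$, then their routes belong to the same class.

(ii) $P_x(\sigma<r)\le Cr^\mu$ for $0<r\le1$ and $x\in X$.

*Proof.* (i) The jump times of the two paths divide $[0,\infty)$ into finitely many intervals. Choose one time in each interval on which the paths agree. The first and last intervals are among these.

Between consecutive chosen times, the two paths follow walks with the same ends. Every interior sojourn of either walk lies in the set of disagreement, so it has length at most $D(U,U')$. Neither walk can therefore be heavy. Replacing these walks one after another gives a chain of light moves.

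(ii) Every term in (3) is at least one. Hence a heavy walk has a heavy initial segment with at most $\lceil\mu\rceil$ interior states. There are finitely many such segments.

Fix one of them and condition on the history through its first event. An inherited event ends the next sojourn within time $r$ with conditional probability at most $Cr$. If an event $e$ is not inherited and the earlier interior sojourns are shorter than $r$, its age during the next $r$ units of time is at most $\lceil\mu\rceil r$. By (1), the corresponding probability is at most $Cr^{\alpha_e}$. The product of these bounds is at most $Cr^\mu$. Sum over the segments and over the index of their first event, using $\mathbb E_xk\le C$. ∎

**Proof of Theorem 2.**

1\. *Test functions.* Replacing $A$ by its complement if necessary, assume $\partial_vP_x(A)>0$. Define
$$\mathcal C_r=\{V\in\mathcal U\setminus A:\ \sigma(V)\ge r\},\qquad \phi_r(V)=\min\big(1,\operatorname{dist}(V,\mathcal C_r)/r\big).$$
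The function $r\phi_r$ is 1-Lipschitz. By Lemma 4(i), $\phi_r=1_A$ on $\{\sigma\ge r\}$. Lemma 1, Lemma 4(ii) and the Cauchy–Schwarz inequality give
$$|\partial_v\mathbb E_y\phi_r-\partial_vP_y(A)|\le Cr^{\mu/2}$$
for $y$ near $x$. Hence there is $r_0\in(0,1]$ such that, for all small $\delta$,
$$\mathbb E[\phi_r(U')-\phi_r(U)]\ge c\delta,\qquad 0<r\le r_0. \tag{A.11}$$
Write $D=D(U,U')$. Taking $r=r_0$ gives $\|D\|_p\ge\mathbb ED\ge c\delta$. This is the first case of (8).

2\. *The case $p(\mu-1)>\mu$.* The event $\{U\notin A,\ U'\in A\}$ has probability at least $c\delta$. Take $r=(c'\delta)^{1/\mu}$ with $c'$ small. By Lemma 4(ii), the event still has probability at least $c\delta/2$ after we require $\sigma(U),\sigma(U')\ge r$. On this smaller event, $\varphi=r\phi_r$ satisfies $\varphi(U')-\varphi(U)=r$. Therefore
$$\mathbb ED^p\ge\mathbb E|\varphi(U')-\varphi(U)|^p\ge c\delta r^p.$$
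This is the third case of (8).

Since $0\le\varphi\le r$, Lemma 1 also gives $|\mathbb E[\varphi(U')-\varphi(U)]|\le C\delta r$. Taking $p=2$ in the last display proves (9).

3\. *The case $p(\mu-1)=\mu$.* Put $r_j=2^{-j}r_0$ for $0\le j<J$. Choose $J$ so that $\rho=r_{J-1}$ is within a factor two of $\delta^{1/\mu}$. Then $J$ has order $\ln(1/\delta)$. Set
$$\Phi=\sum_{j<J}\phi_{r_j},\qquad Y=\sum_{j<J}r_j^{-1}1\{\sigma<r_j\}.$$
Summing the geometric series gives $Y^\mu\le2^\mu\sum_jr_j^{-\mu}1\{\sigma<r_j\}$. By Lemma 4(ii), both $\mathbb EY(U)^\mu$ and $\mathbb EY(U')^\mu$ are at most $CJ$.

Suppose that $D<\rho$. For an index with $r_j\le\min(\sigma(U),\sigma(U'))$, the two routes are in the same class and $\phi_{r_j}(U)=\phi_{r_j}(U')$. Each other index contributes at most $D/r_j$. Thus
$$|\Phi(U')-\Phi(U)|\le D\,(Y(U)+Y(U')).$$
If instead $D\ge\rho$, then
$$|\Phi(U')-\Phi(U)|\le2D/\rho\le2(D/\rho)^p.$$

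Sum (A.11) over $j$ and apply Hölder's inequality, noting that $1/p+1/\mu=1$. This gives
$$c\delta J\le CJ^{1/\mu}\|D\|_p+2\rho^{-p}\|D\|_p^p.$$
One of the two terms on the right is at least half of the left side. If it is the first, then $\|D\|_p\ge c\delta J^{1/p}$. If it is the second, then $\|D\|_p^p\ge c\delta^{1+p/\mu}J=c\delta^pJ$. Either alternative proves (8). ∎

**Proof of Theorem 3.**

Only finitely many values of the weight lie below $\mu$. If light moves joined all routes from every state, the width would therefore be smaller than $\mu$. So some initial state has at least two classes. Fix such a state, and let $A$ be the class of a shortest route $\nu$ from it.

The system is defined for all $x$ in the open positive orthant, and conditions 1–3 hold on every compact box in it. Every route has positive probability, so $P_x(A)<1$.

The route $\nu$ has no repeated state. Fix the multipliers of its transitions at one, and let all others decrease to zero. By monotone convergence in (A.1), the probability of $\nu$ tends to one. Thus $P_x(A)$ is not constant on the orthant.

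The density (A.1) is an entire function of $x$. For complex $y$ near a positive $x$, it satisfies $|p_y|\le e^{C\|y-x\|N}p_x$. Lemma 1 therefore shows that $P_x(A)$ is real analytic. The gradient of a nonconstant analytic function on a connected open set vanishes only on a null set. At every other point, (7) holds for all $v$ not orthogonal to the gradient. ∎

## APPENDIX B. THE TWO-MACHINE SYSTEM WITH MAINTENANCE

In [7, Appendix B], an item passes through two machines, and the second machine is sometimes under maintenance. Events 1 and 2 are the completions of processing on the two machines. Event 3 is the detection of a need for maintenance, and event 4 is the end of maintenance. The system starts in $z^1$, and its last state $z^5$ is our $\dagger$.

| State | Active events and next states |
|---|---|
| $z^1$ | $1\to z^3$, $\ 3\to z^2$ |
| $z^2$ | $1\to z^4$, $\ 4\to z^1$ |
| $z^3$ | $2\to\dagger$ |
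| $z^4$ | $4\to z^3$ |

Let clock $i$ have a gamma distribution with shape $\alpha_i\ge1$ and rate $x_i$. Let $X$ be a compact box in $(0,\infty)^4$. The intensity is $x_ih_i(x_ia)$, where
$$\frac1{h_i(t)}=\int_0^\infty(1+u/t)^{\alpha_i-1}e^{-u}\,du.$$
This formula shows that $h_i(t)$ is comparable to $\min(t,1)^{\alpha_i-1}$ and that $0\le th_i'(t)/h_i(t)\le\alpha_i-1$. Conditions 1–3 follow.

**Proposition.** This system has width $\mu=\alpha_4$. For the initial state $z^1$, the first coordinate direction is sensitive at every interior point of $X$.

*Proof.* The move $z^2z^4z^3\leftrightarrow z^2z^1z^3$ has weight one, because in each walk the second event is inherited. The move $z^1z^2z^1\leftrightarrow z^1$ has weight $\alpha_4$. These two moves reduce every route from $z^1$ to $z^1z^3\dagger$, and every route from $z^2$ to $z^2z^1z^3\dagger$. The other states have one route each. Hence $\mu\le\alpha_4$.

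Any move that changes $z^1z^3\dagger$ must insert a walk in which a maintenance period both starts and ends. Its event 4 is not inherited, so its weight is at least $\alpha_4$. Therefore $\mu=\alpha_4$, and $A=\{z^1z^3\dagger\}$ is a class.

Finally,
$$P_x(A)=\Pr(\Gamma_1/\Gamma_3<x_1/x_3),$$
where $\Gamma_1,\Gamma_3$ are independent gamma variables of rate one. Their ratio has a positive continuous density on $(0,\infty)$, so the derivative in $x_1$ is positive. ∎

The best mean square oscillation of the path is thus the following, up to constant factors.

| Maintenance time | Best oscillation | Best order |
|---|---|---|
| $1\le\alpha_4<2$, including exponential | $\delta$ | $0$ |
| $\alpha_4=2$ | $\delta\sqrt{\ln(1/\delta)}$ | any positive order, but not $0$ |
| $\alpha_4>2$ | $\delta^{1/2+1/\alpha_4}$ | $1/2-1/\alpha_4$ |

The shapes of the other three distributions play no role, and every order in $[0,1/2)$ occurs. With the exponential times used in the experiment of [7], the system admits a continuous model of order zero. With Erlang maintenance of three phases, the best possible order is $1/6$.
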